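\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{res}{Result}[section]
\newcommand{\er}{Erd\H{o}s--R\'enyi}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\TW}{\mathrm{TW}_1}

\title{Hypothesis Testing in Networks after Selection of Nodes and Edges:\\ Sharp Thresholds for the Tracy--Widom Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bickel and Sarkar test for communities with the largest eigenvalue of the empirically standardized adjacency matrix, and prove a Tracy--Widom limit for a dense \er{} graph. In applications the graph being tested has itself been selected from the data. We prove that, for $p\ge n^{-2/3+\epsilon}$, the limit holds simultaneously for all graphs obtained from $G_{n,p}$ by deleting $m$ nodes and changing $k$ edges if and only if $m=o(n^{1/3}/\log n)$ and $k=o(n^{2/3}\sqrt{p/\log n})$. At the critical scales we find the limit laws of the largest and smallest attainable values of the statistic, with exact constants. For Stochastic Blockmodels we show that the test can be applied to an estimated block without exact recovery of the labels, and give a sharp condition on the misassigned nodes.
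\end{abstract}

\section{Introduction}
A network is seldom tested in the form in which it was generated. Nodes are filtered out, links are corrected or corrupted, and clustering algorithms pass subgraphs of their own choosing to the next stage of an analysis. All of these operations look at the data. A null distribution derived for a fixed set of nodes need not survive them.

\citet{BS} estimate the number of communities by splitting a graph recursively until each piece looks like an \er{} graph. Their main theorem states that, for $G_{n,p}$ with $p$ fixed, the largest eigenvalue of the adjacency matrix, centered and scaled with the estimated density, has a Tracy--Widom limit. This calibrates the first test of the recursion. Every later test is carried out on a selected subgraph.

For a fixed set of nodes much more is now known. \citet{EKYY2} prove edge universality for $p\ge n^{-1/3+\epsilon}$, and \citet{LS} reach $p\ge n^{-2/3+\epsilon}$ by shifting the edge. Below $n^{-2/3}$ the leading fluctuations are Gaussian \citep{HLY,HK}, and the Tracy--Widom law is recovered around a random edge \citep{HY}. \citet{BSX} give rates of convergence. Sparse blockmodels are treated by \citet{HwLY} and, with estimated densities, by \citet{JLB}. \citet{Lei} extends the test to several blocks with estimated labels, assuming that all labels are correct with probability tending to one.

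We strengthen the theorem of Bickel and Sarkar from one graph to all graphs in a neighborhood of it, and determine exactly how large the neighborhood can be. The result holds for $p\ge n^{-2/3+\epsilon}$ and assumes nothing about the rule that selects the graph. Four scales appear. For fixed $p$, raising the statistic by a constant takes order $n^{1/3}$ node deletions or $n^{2/3}/\sqrt{\log n}$ edge changes. Lowering it takes order $n^{1/3}/\log n$ deletions or $n^{5/6}/\log n$ changes. We obtain the limit law at each scale, and hence an exact worst-case correction to the p-value. Finally, we calibrate the test on an estimated block of a Stochastic Blockmodel, including cases where exact recovery is impossible.

\section{Preliminaries and Proposed Method}
We first fix the models and the statistic.

\paragraph{\textsc{Properties of \er{} graphs:}}
Let $A$ be the adjacency matrix of $G_{n,p}$, without self loops. Throughout, for some fixed $\epsilon\in(0,1/20]$,
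\begin{equation}\label{eq:p}
n^{-2/3+\epsilon}\le p\le 1-\epsilon,\qquad d:=np,\qquad \sigma^2:=p(1-p).
\end{equation}
For any graph $A'$ with $n'$ nodes and edge density $p'$, define
\begin{equation}\label{eq:theta}
\theta(A'):=n'^{\,2/3}\left[\lambda_1\!\left(\frac{A'-p'(\one\one^\top-I)}{\sqrt{(n'-1)p'(1-p')}}\right)-2-\frac1{n'p'}\right],
\end{equation}
where $\lambda_1$ is the largest eigenvalue. We put $\theta=0$ for empty and complete graphs. The last term estimates the edge shift of \citet{LS}. It is negligible for fixed $p$, and without it $\theta$ is the statistic of \citet{BS}.

Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy$_1$ point process, the limit of the rescaled top eigenvalues of the Gaussian Orthogonal Ensemble (GOE). Thus $\mathfrak a_1$ has the Tracy--Widom law $\TW$, and $\mathfrak a_j\to-\infty$.

\begin{defn}
The neighborhood $\cB(m,k)$ consists of all graphs obtained from $A$ by adding or removing at most $k$ edges and deleting at most $m$ nodes. A \emph{selection} is any random element $\widehat A$ of $\cB(m,k)$. It may depend on $A$ in an arbitrary way.
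\end{defn}

\begin{thm}\label{thm:main}
Assume \eqref{eq:p}. For sequences $m=m_n$ and $k=k_n$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\theta(\widehat A)\stackrel d\to\TW$ for every selection $\widehat A\in\cB(m,k)$.
\item[(ii)] $\max_{A'\in\cB(m,k)}|\theta(A')-\theta(A)|\to0$ in probability.
\item[(iii)] $m=o(n^{1/3}/\log n)$ and $k=o\big(n^{2/3}\sqrt{p/\log n}\big)$.
\end{enumerate}
\end{thm}

The theorem of Bickel and Sarkar is the case $m=k=0$ with $p$ fixed. We deduce Theorem~\ref{thm:main} from a description of the critical regimes. Put
\begin{align*}
\tau_+&:=\frac m{n^{1/3}}+\frac{k^2\log(n^{2/3}/p)}{\sigma^2n^{4/3}},&
\tau_-&:=\frac{4m\log n}{3n^{1/3}}+\frac{k\log\min(n^{7/3}/p,\;n^{8/3})}{\sigma n^{5/6}}.
\end{align*}

\begin{thm}\label{thm:crit}
Assume \eqref{eq:p} and let $0\le\tau<\infty$.
\begin{enumerate}
\item[(a)] If $\tau_+\to\tau$, then $\big(\theta(A),\max_{\cB(m,k)}\theta\big)\stackrel d\to(\mathfrak a_1,\mathfrak a_1+\tau)$.
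\item[(b)] If $\tau_-\to\tau$, then $\big(\theta(A),\min_{\cB(m,k)}\theta\big)\stackrel d\to(\mathfrak a_1,\mathfrak w_\tau)$, where $\mathfrak w_\tau$ is the unique number in $(-\infty,\mathfrak a_1]$ with
\[
\sum_{j\ge1}(\mathfrak a_j-\mathfrak w_\tau)_+=\tau .
\]
\end{enumerate}
\end{thm}

The two parts have different mechanisms. To lower the statistic one must push down every eigenvalue above the target level, and these eigenvalues share the budget. To raise it one eigenvalue suffices, and it is optimal to attach all $k$ edges to a single node. The gain is then of second order, which explains the factor $k^2$.

\paragraph{\textsc{Stochastic Blockmodels:}}
An estimated block may also contain nodes from other blocks. Consider a blockmodel with $O(n)$ nodes in which all link probabilities are $O(p)$. Let $V$ be a block with $n$ nodes and internal probability $p$. A node $w\notin V$ links to each node of $V$ with some probability $q_w$. Put
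\[
s_w:=q_w(1-q_w)/\sigma^2,\qquad b_w:=(q_w-p)/\sigma .
\]
For a node set $S$, let $A_S$ be the induced subgraph, and let $\rho(S)$ be the largest eigenvalue of the matrix $\operatorname{diag}(s)+bb^\top$ indexed by $S\setminus V$. We put $\rho(S)=0$ if $S\subset V$.

\begin{thm}\label{thm:sbm}
Assume \eqref{eq:p}, fix $c_0>0$, and let $\widehat S$ be any random node set with $|\widehat S\triangle V|=o_P(n^{1/3}/\log n)$.
\begin{enumerate}
\item[(a)] If $P(\rho(\widehat S)\le2-c_0)\to1$, then $\theta(A_{\widehat S})=\theta(A_V)+o_P(1)\stackrel d\to\TW$.
\item[(b)] If $P(\rho(\widehat S)\ge2+c_0)\to1$, then $\theta(A_{\widehat S})\to\infty$ in probability.
\end{enumerate}
\end{thm}

By Theorem~\ref{thm:main}, the rate $n^{1/3}/\log n$ in (a) cannot be improved. If there are $r$ misassigned nodes, all with $q_w=q$, then $\rho<2$ reads
\[
r(p-q)^2+q(1-q)<2p(1-p).
\]
So for fixed $p\ne q$ a bounded number of such nodes already forces rejection.

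\subsection{The Hypothesis Test}
Let $F_1$ be the distribution function of $\TW$ and let $F_1(t_\alpha)=1-\alpha$. By Theorem~\ref{thm:crit}(a), the test that rejects when $\theta>t_\alpha$ has worst-case level $1-F_1(t_\alpha-\tau_+)+o(1)$ over selections, whenever $\tau_+$ is bounded. We therefore propose the p-value
\[
1-F_1\big(\theta(\widehat A)-\tau_+\big).
\]
For bounded $\tau_+$ its worst-case asymptotic level is exactly the nominal one. The observed size and density may replace $n$ and $p$ in $\tau_+$, since their relative errors tend to zero uniformly (see Lemma~\ref{lem:red}).

\paragraph{\textsc{Relationship to \citet{Lei}.}}
Exact recovery removes the effect of selection altogether, and Theorem~\ref{thm:sbm} applies beyond it. Take two blocks of size $n$, with probability $p$ within and $q<p$ between them. Suppose that
\[
-2n\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)=c\log n .
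\]
Exact recovery is impossible for $c<1$ \citep{MNS}, while the estimator of \citet{ZZ} makes at most $n^{1-c+o(1)}$ errors in expectation. Here $s_w\to1$ and $b_w^2=O(\log n/n)$. The test on each estimated block therefore has a $\TW$ limit for every $c>2/3$.

\paragraph{\textsc{Relationship to work on perturbations.}}
Perturbations that ignore the data act on larger scales. For Wigner matrices, the top eigenvector decorrelates after about $n^{5/3}$ randomly chosen entries are resampled \citep{BLZ}, and the top eigenvalue after about $n^{2/3}$ prescribed rows and columns are removed \citep{BCEHK}. \citet{CJL} maximize over small principal minors, whereas ours have nearly full size. \citet{SM} study adversarial changes for the problem of detecting communities. Ranking nodes and edges by their eigenvector entries is a familiar first-order heuristic \citep{ROH}, which our constructions use. The value $2$ in Theorem~\ref{thm:sbm} parallels the normalized degree at which a single node creates an outlier \citep{ADK}.

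\section{Proof of Main Result}
Changing one edge perturbs the normalized matrix by about $d^{-1/2}\gg n^{-2/3}$ in norm, so Weyl's inequality does not help. We separate the top few eigenvectors from the rest of the spectrum. Lemma~\ref{lem:key} shows that the resolvent of the rest acts like the identity on all sparse vectors at once. Lemma~\ref{lem:vec} describes the coordinates of the top eigenvectors. Given these, the optimization over $\cB(m,k)$ is deterministic.

We write $|x|$ for the Euclidean norm, $\one_T$ for the indicator vector of $T$, $\one_i$ for a coordinate vector, and $\e=\one/\sqrt n$. The vector $x_T$ is $x$ with the coordinates outside $T$ set to zero. Put
\[
\gamma=(n\sigma^2)^{-1/2},\qquad \nu=n^{-1/3},\qquad \omega=\nu\log n,\qquad \psi=\gamma+\nu,\qquad H=\gamma(A-\E A).
\]
The matrix $H=(h_{ij})$ has rows $h_i$, eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and unit eigenvectors $u_j$. By \eqref{eq:p},
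\begin{equation}\label{eq:gamma}
|h_{ij}|\le\gamma\le Cn^{-1/6-\epsilon/2},\qquad \gamma\psi\le C\nu n^{-\epsilon},\qquad \gamma p\le Cn^{-1/2}.
\end{equation}
The abbreviation w.h.p.\ means with probability tending to one. An event is \emph{negligible} if its probability is $O(n^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\{|X|>n^cY\}$ is negligible for every $c>0$.

We use the following known results.

\begin{res}[{\citealp{LS}}]\label{res:LS}
There is a deterministic $\lambda_*=2+(1-6\sigma^2)/(n\sigma^2)+O(d^{-2})$ such that the following hold, with $a_j:=\nu^{-2}(\lambda_j-\lambda_*)$.
\begin{enumerate}
\item[(i)] $\|H\|=\lambda_*+O_\prec(\nu^2)$, and $(a_1,\dots,a_K)\stackrel d\to(\mathfrak a_1,\dots,\mathfrak a_K)$ for fixed $K$.
\item[(ii)] For $\nu^2\le\eta\le1$, $\;n^{-1}\im\tr(H-\lambda_*-\mathrm i\eta)^{-1}\le C\sqrt\eta+O_\prec(d^{-1}+(n\eta)^{-1})$.
\item[(iii)] For small fixed $\kappa>0$, uniformly in $1\le s\le n^\kappa$, the expectation of
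\[
Z_s=\sum_j\int_{-s}^s\frac{n^{-\kappa}\,dt}{(a_j-t)^2+n^{-2\kappa}}
\]
differs by $o(1)$ from its value for the GOE, for which $\lambda_*$ is replaced by $2$.
\end{enumerate}
\end{res}
Part (i) is their Theorems 2.9 and 2.10, with the accompanying remark on joint laws. Part (ii) is their local law, Theorem 2.4, together with the square-root decay of the limiting density. Part (iii) is their Green function comparison, Proposition 7.2, with a linear test function. Note that $\lambda_*=2+1/d+o(\nu^2)$.

\begin{res}[{\citealp{EKYY1}; see \citealp{LS} for zero diagonal}]\label{res:loc}
Let $m_{sc}$ be the Stieltjes transform of the semicircle law. For $|\operatorname{Re}z|<3$ and $n^{-1+c}\le\eta=\im z\le1$,
\[
(H-z)^{-1}_{ij}-\delta_{ij}m_{sc}(z)\prec d^{-1/2}+\sqrt{\im m_{sc}(z)/(n\eta)}+(n\eta)^{-1}.
\]
Moreover, $\max_j\|u_j\|_\infty\prec n^{-1/2}$.
\end{res}

\begin{res}[{\citealp{Tal,Fel}}]\label{res:conc}
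Let $X_l$ be independent centered random vectors with $|X_l|\le b$. Put $S=\sum_lX_l$ and $v=\sup_{|f|=1}\E(f\cdot S)^2$. With probability at least $1-Ce^{-t}$,
\[
\big||S|-\E|S|\big|\le C\big(\sqrt{(v+b\,\E|S|)t}+bt\big).
\]
For scalars with $v=1$ and small $b$, $P(S\ge x)=(1-\Phi(x))(1+O(b(1+x^3)))$ on $0\le x\le b^{-1/3}$, where $\Phi$ is the standard normal distribution function.
\end{res}

Finally, let $G=(z-H)^{-1}$. Let $G^{(T)}$ be the resolvent of the minor $H^{(T)}$ with the nodes of $T$ removed, padded with zeros. Schur's formula gives
\begin{equation}\label{eq:schur}
G^{(T)}=G-G_{\cdot T}G_{TT}^{-1}G_{T\cdot},\qquad G_{T\cdot}=G_{TT}\big(I_{T\cdot}+H_{T\cdot}G^{(T)}\big).
\end{equation}
Concentration inequalities for the rows in $T$ are always applied conditionally on $H^{(T)}$.

\begin{lem}\label{lem:basic}
(a) The sum $\Sigma=\sum_j(1+a_j^2)^{-1}$ satisfies $\Sigma\prec1$ and $\Sigma=O_P(1)$.

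(b) W.h.p.\ $\|H_{TT}\|=o(1)$ uniformly over $|T|\le s_0:=n^{1/3}/\sqrt{\log n}$. The same holds for $\bar H=\gamma(A-p(\one\one^\top-I))$ in the blockmodel of Theorem~\ref{thm:sbm}.
\end{lem}
\begin{proof}
(a) The first claim is Result~\ref{res:LS}(ii) with $\eta=\nu^2$. A GOE matrix $M$ satisfies $\E\tr M^{2l}\le Cn4^ll^{-3/2}$ for $l\le 2n^{2/3}$ \citep{SS,Sos}. Taking $l=\lceil n^{2/3}/s\rceil$ shows that $M$ has on average at most $Cs^{3/2}$ eigenvalues above $2-s\nu^2$, for $1\le s\le n^{2/3}$. For larger $s$ this is trivial. Hence $\E Z_s\le Cs^{3/2}$ for the GOE, and Result~\ref{res:LS}(iii) gives $\E\#\{j:|a_j|\le s\}\le C\,\E Z_s\le Cs^{3/2}$ for $1\le s\le n^\kappa$. For $s>n^\kappa$, Result~\ref{res:LS}(ii) with $\eta=\min(s\nu^2,1)$ bounds this count by $Cs^{3/2}$ outside a negligible event. Summing over dyadic $s$ with weights $s^{-2}$ proves the second claim.

(b) By Chernoff's bound, w.h.p.\ any two nodes have at most $D=C(np^2+\log n)$ common neighbors. The row sums of $(A_{TT})^2$ give $\|A_{TT}\|^2\le s_0(1+\min(s_0,D))$. This is $o(d)$: use $s_0$ in the minimum if $d\ge n^{2/3}$, and $D$ otherwise. Also $\gamma ps_0\to0$.
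\end{proof}

Put $\zeta=\lambda_*+\mathrm i\nu^2$ and $\cG=(\zeta-H)^{-1}$. Result~\ref{res:loc} and the bound $\Sigma\prec1$ give
\begin{equation}\label{eq:entries}
\cG_{ij}=\delta_{ij}+O_\prec(\psi),\qquad |\cG\one_i|\prec n^{1/6}.
\end{equation}
The estimated density acts in the direction $\e$, which we treat next. The proof follows the self-improving cumulant method of \citet{HKR}.

\begin{lem}\label{lem:iso}
We have $\e^\top\cG\e=1+O_\prec(n^{-\epsilon})$, $\;|\cG\e|\prec n^{1/3-\epsilon/2}$ and $\|\cG\e\|_\infty\prec n^{-1/6-\epsilon/2}$.
\end{lem}
\begin{proof}
Let $y=\cG\e$ and $X=\e^\top y$, so that $|y|^2=\nu^{-2}|\im X|$. By \eqref{eq:schur}, $y_i=\cG_{ii}(n^{-1/2}+h_i^\top\cG^{(i)}\e)$ and $\cG^{(i)}\e=y-\cG\one_i\,y_i/\cG_{ii}$. Bernstein's inequality and \eqref{eq:entries} give $y_i\prec n^{-1/2}(1+|y|)+\psi\|y\|_\infty$. Therefore $\|y\|_\infty\prec n^{-1/2}(1+|y|)$, and it suffices to prove the first claim.

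Suppose $X\prec\phi$ for a deterministic $\phi\in[1,n^{2/3}]$, as is true for $\phi=n^{2/3}$. Then $\|y\|_\infty\prec w:=\sqrt{\phi\nu}$. Put $\Theta=\phi n^{-\epsilon}$ and $D=(\zeta-1)X-1=\e^\top Hy-X$. For a fixed integer $r$ and $U=D^{r-1}\bar D^r$,
\[
\E|D|^{2r}=n^{-1/2}\sum_{i\ne j}\E[h_{ij}y_jU]-\E[XU].
\]
For $h=h_{ij}$, Taylor's formula gives
\begin{equation}\label{eq:cum}
\E[hf(h)]=n^{-1}\E f'(h)+\tfrac12\E[h^3]\,\E f''(h)+O(\gamma^2/n)\sup_{|t|\le\gamma}|f'''(t)|,
\end{equation}
and $|\E h^3|\le\gamma/n$. With $\partial=\partial/\partial h_{ij}$ we have
\[
\partial y_j=\cG_{jj}y_i+\cG_{ij}y_j,\qquad \partial^2y_j=2y_j+O_\prec(\psi w),\qquad \partial X=2y_iy_j .
\]
Also $\partial^ly_j\prec w$ and $\partial^lD\prec w^2\le\Theta$ for $l\ge1$. By the resolvent expansion these two bounds persist as $h_{ij}$ ranges over $[-\gamma,\gamma]$, and $D$ then moves by $O_\prec(\Theta)$. We take the three terms of \eqref{eq:cum} in turn.
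\begin{itemize}
\item In the first, $n^{-3/2}\sum_{i\ne j}\partial y_j=X+O_\prec(\psi\phi+w^2+n^{-1/2}w)=X+O_\prec(\Theta)$, and $X$ cancels against $\E[XU]$. Since $\sum_iy_i=\sqrt nX$, the part in which $U$ is differentiated is $O_\prec(\phi w^2|D|^{2r-2})$, and $\phi w^2\le\Theta^2$.
\item In the second, the coefficient of $U$ is $O_\prec(\gamma\phi+\sqrt n\gamma\psi w)=O_\prec(\Theta)$. A term in which $l\ge1$ factors of $U$ are differentiated is $O_\prec(\sqrt n\gamma w^{2l+1}|D|^{2r-1-l})$. Here $\sqrt n\gamma w^{2l+1}\le C\Theta^{l+1}$, because $\sqrt n\gamma w^3=\gamma\phi^{3/2}$.
\item The third is $O_\prec(\sqrt n\gamma^2w(|D|+\Theta)^{2r-1})$, and $\sqrt n\gamma^2w\le C\Theta$ by \eqref{eq:gamma}.
\end{itemize}
All these quantities are bounded by powers of $n$, so the estimates pass to expectations. Thus $\E|D|^{2r}\le n^{o(1)}\Theta\,\E(|D|+\Theta)^{2r-1}$ for every $r$, and $D\prec\Theta$. We may now replace $\phi$ by $\max(1,\phi n^{-\epsilon})$. After finitely many steps $\phi=1$ and $D\prec n^{-\epsilon}$. Since $\zeta-1=1+O(\nu)$, the claim follows.
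\end{proof}

We now move to the real axis. Write $\lambda(\ell)=\lambda_*+\ell\nu^2$ and $G_\ell=(\lambda(\ell)-H)^{-1}$. Fix $L\ge2$ and $\eta\in(0,1]$. If $|a_1|\le L/2$ and $a_1+\eta\le\ell\le2L$, the spectral theorem gives $|G_\ell x|\le C|\cG x|$ and $|x^\top(G_\ell-\cG)y|\le C\nu^2|\cG x||\cG y|$, with $C=C(L,\eta)$. Hence, on this event, $G=G_\ell$ satisfies
\begin{equation}\label{eq:real}
G_{ij}=\delta_{ij}+O_\prec(\psi),\quad \e^\top G\e=1+O_\prec(n^{-\epsilon}),\quad |G\e|\prec n^{1/3-\epsilon/2},\quad\|G\e\|_\infty\prec n^{-1/6-\epsilon/2}.
\end{equation}
Call the span of the $u_j$ with $a_j\ge-2L$ the \emph{top space}. For $|\ell|\le L$ define
\[
R_\ell=\sum_{j:\,a_j<-2L}\frac{u_ju_j^\top}{\lambda(\ell)-\lambda_j},\qquad\quad \|x\|_*^2=|x|^2+\omega\|x\|_1^2 .
\]
The next lemma is the main estimate. Our constants depend on its losing no further power of $\log n$.

\begin{lem}\label{lem:key}
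There is a constant $C_0$, independent of $L$, such that the following holds with $\delta=C_0/L$. On $\{|a_1|\le L/2\}$, outside an event of probability $o(1)$, we have $\max_i|G_L\one_i|\le\delta n^{1/6}\sqrt{\log n}$ and
\begin{equation}\label{eq:key}
|x^\top(R_\ell-I)y|\le\delta\|x\|_*\|y\|_*\qquad\text{for all }x,y\in\mathbb R^n,\ |\ell|\le L .
\end{equation}
Consequently:
\begin{enumerate}
\item[(D1)] For every $y$, $R_\ell y=y+y'+y''$ with $|y'|\le\delta\|y\|_*$ and $\|y''\|_\infty\le\delta\sqrt\omega\|y\|_*$.
\item[(D2)] Let $x$ be orthogonal to the top space and $\cE=x^\top(\lambda(\ell)-H)x$. Then $x=x'+x''$ with $|x'|^2\le(1+\delta)\cE$ and $\|x''\|_\infty^2\le\delta\omega\cE$. Also $|x_T|^2\le(1+\delta+\delta\omega|T|)\cE$ for every $T$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $G$ be $G_L$ or $G_{2L}$. Then $\|G\|\le2n^{2/3}/L$, and by Lemma~\ref{lem:basic}(a) we may assume $\|G\|_F\le n^{2/3}(\log n)^{1/4}$. Since $0\le G^{(i)}\le G$, the same bounds hold for $G^{(i)}$, whose columns have norm at most $(2\|G\|)^{1/2}$. Apply Result~\ref{res:conc} to $G^{(i)}h_i=\sum_lh_{il}G^{(i)}\one_l$ with $t=10\log n$. For all $i$,
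\[
|G^{(i)}h_i|\le C\big(n^{-1/2}\|G\|_F+\|G\|\sqrt{\log n/n}+\gamma n^{1/3}\log n\big)\le CL^{-1}n^{1/6}\sqrt{\log n}.
\]
By \eqref{eq:schur} and \eqref{eq:real}, a bound of the same form holds for $|G\one_i|$, and then for $|G^{(i)}\one_j|$.

For $i\ne j$ we have $G_{ij}=G_{ii}\,h_i^\top G^{(i)}\one_j$. The $j$th coordinate of $G^{(i)}\one_j$ is $1+o(1)$, and the others are $O_\prec(\psi)$. Bernstein's inequality for the latter coordinates, together with \eqref{eq:gamma}, gives
\[
|G_{ij}|\le2|h_{ij}|+C\omega/L .
\]
To handle the first term, let $\bar x=(|x_i|)_i$ and $T=\{i:|x_i|>\|x\|_1/s_0\}$. Then $|T|\le s_0$ and $|x_{T^c}|^2\le\|x\|_1^2/s_0=o(\omega)\|x\|_1^2$. Using $|h_{ij}|\le h_{ij}+2\gamma p$, $\|H\|\le3$ and Lemma~\ref{lem:basic}(b),
\[
\sum_{i,j}|h_{ij}|\bar x_i\bar x_j\le\|H_{TT}\||x|^2+9|x||x_{T^c}|+2\gamma p\|x\|_1^2=o(1)\|x\|_*^2 .
\]
We conclude that $|x^\top(G-I)x|\le(C/L)\|x\|_*^2$ for all $x$ and both choices of $G$.

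Let $\Delta=G_L-G_{2L}$. Its eigenvalues are $\nu^{-2}L/((L-a_j)(2L-a_j))$. Comparing eigenvalues, separately for $a_j\ge-2L$ and $a_j<-2L$, gives $-4\Delta\le R_\ell-G_L\le8\Delta$. Since $x^\top\Delta x\le(2C/L)\|x\|_*^2$, polarization yields \eqref{eq:key}.

For the consequences we use duality. If $|f\cdot y|\le\alpha|y|+\beta\|y\|_1$ for all $y$, then $f$ lies in the sum of the Euclidean ball of radius $\alpha$ and the cube $[-\beta,\beta]^n$, because the right side is the support function of that sum. This gives (D1). For (D2) apply it to
\[
(x\cdot y)^2\le\cE\,y^\top R_\ell y\le\cE\big((1+\delta)|y|^2+\delta\omega\|y\|_1^2\big),
\]
and take $y=x_T$ for the last claim.
\end{proof}

Edge eigenvectors of sparse graphs are known to be asymptotically normal \citep{HHW}, and sharp bounds on the largest coordinate are known for Wigner matrices \citep{BL}. We need to count the coordinates far in the Gaussian tail.

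\begin{lem}\label{lem:vec}
Fix $K$ and let $g_i=\sqrt n\,(u_1(i),\dots,u_K(i))$. The signs of the $u_j$ can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] For fixed $\alpha\ge0$ and $c>0$, w.h.p.\ at most $n^{1-\alpha+c}$ nodes have $|g_i|^2\ge2\alpha\log n$. In particular $\max_i|g_i|^2\le3\log n$ w.h.p.
\item[(b)] Fix $j\le K$ and $\alpha<1$. Let $I\subset[-\sqrt{2\alpha\log n},\sqrt{2\alpha\log n}]$ be a deterministic interval of fixed length, with standard normal measure $\pi_I$. Then $\#\{i:g_i(j)\in I\}=(1+o_P(1))\,n\pi_I$.
\end{enumerate}
\end{lem}
\begin{proof}
For $|T|=2$ let $\mu_j,v_j$ be the eigenvalues and eigenvectors of $H^{(T)}$. Take an independent standard Gaussian vector $\mathbf z$, and fix signs by $\mathbf z\cdot u_j>0$ and $\mathbf z\cdot v_j>0$. For $r=1,2,3$ let $\cA_r$ be the event that $|a_j|\le r\log n$ for $j\le K+1$, and that $a_j-a_{j+1}$ and $\mathbf z\cdot u_j$ exceed $1/(r\log n)$ for $j\le K$. Define $\cA_r^T$ in the same way for the minor. By Result~\ref{res:LS}(i), $P(\cA_1)\to1$.

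Let $z=\lambda(n^{1/100})$ and $G=(z-H)^{-1}$. Outside a negligible event, $z-\lambda_j\ge|\zeta-\lambda_j|/2$ for all $j$. So \eqref{eq:entries} gives $|G\one_i|\prec n^{1/6}$ and $G_{TT}=I+O_\prec(n^{-1/6})$, and \eqref{eq:schur} gives $\nu^2\|G-G^{(T)}\|\prec n^{-1/3}$. The eigenvalues of $\nu^2G$ are $(n^{1/100}-a_j)^{-1}$. On $\cA_3\cup\cA_3^T$, the Weyl and Davis--Kahan inequalities therefore give
\[
\nu^{-2}|\lambda_j-\mu_j|\prec n^{-0.3}\quad(j\le K+1),\qquad |u_j-v_j|\prec n^{-0.3}\quad(j\le K).
\]
The signs agree because $\mathbf z$ is independent of $H$, so that $\mathbf z\cdot(u_j\pm v_j)\prec|u_j\pm v_j|$. In particular $\cA_1\subset\cA_2^T\subset\cA_3$ up to negligible events. On $\cA_3$, the identity $u_j=(z-\lambda_j)Gu_j$ and \eqref{eq:schur} give
\[
(u_j)_T=\frac{z-\lambda_j}{z-\mu_j}\,G_{TT}H_{T\cdot}v_j+O_\prec(n^{-0.79}).
\]

For $i\in T$ put $X_i=\sqrt n\,(h_i\cdot v_j)_{j\le K}$. Given $H^{(T)}$ and $\mathbf z$, the two vectors $X_i$ are independent. Each unit projection of $X_i$ is a sum of independent centered variables with total variance one. By Result~\ref{res:loc} for the minor, the summands are bounded by $n^{-1/7}$ outside a negligible event. So $X_i\prec1$, and the last display shows that $|g_i-X_i|\le n^{-1/7}$ on $\cA_3$, up to a negligible event. By Result~\ref{res:conc}, the projections of $X_i$ have normal tails with relative error $O(n^{-1/8})$ on any range $O(\sqrt{\log n})$.

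Finite nets of directions now give $P(|g_i|^2\ge2\alpha\log n,\ \cA_3)\le n^{-\alpha+o(1)}$, and Markov's inequality proves (a). For (b) call the count $N_I$. Moving the endpoints of $I$ by $n^{-1/7}$ changes $\pi_I$ by a factor $1+o(1)$. Conditional independence gives $\E[N_I^2;\cA_3]\le(1+o(1))(n\pi_I)^2$, since $n\pi_I\to\infty$. The event $\cA_2^T$ is determined by $H^{(T)}$ and $\mathbf z$, and has probability $1-o(1)$. Restricting to it gives $\E[N_I;\cA_3]\ge(1-o(1))n\pi_I$. Chebyshev's inequality completes the proof.
\end{proof}

It remains to account for the estimated parameters. Describe $A'\in\cB(m,k)$ by its deleted set $T$ and by the symmetric matrix $F$ which equals $\gamma$ on added edges, $-\gamma$ on removed edges and zero elsewhere. With $\mu=n\gamma(p'-p)$, put
\begin{equation}\label{eq:Lambda}
\Lambda(A')=\nu^{-2}\max_{|f|=1,\ f_T=0}f^\top(H+F-\mu\e\e^\top-\lambda_*)f .
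\end{equation}

\begin{lem}\label{lem:red}
If $m+\gamma k=O(n^{1/3})$ then, uniformly over $\cB(m,k)$, we have $\mu=o_P(1)$, $p'/p=1+o_P(\nu^2)$ and
\[
\theta(A')=(1+o_P(1))\Lambda(A')+\nu|T|+o_P(1).
\]
\end{lem}
\begin{proof}
Let $S=T^c$. We have $\one^\top H\one=O_P(\sqrt n)$, and w.h.p.\ $\|H\one\|_\infty\le C\sqrt{\log n}$ and $\|H\|\le3$. Hence
\[
\mu=\frac{n\,\one_S^\top(H+F)\one_S}{n'(n'-1)}=n^{-1}O_P\big(\sqrt n+m\sqrt{\log n}+\gamma k\big)=O_P(n^{-1/2}).
\]
By \eqref{eq:gamma}, $(p'-p)/\sigma^2=\gamma\mu=o_P(\nu^2)$. The matrix in \eqref{eq:theta} is $(H+F-\mu\e\e^\top+\mu I/n)_{SS}$ multiplied by
\[
\Big(\frac{n\sigma^2}{(n'-1)p'(1-p')}\Big)^{1/2}=1+\frac{|T|}{2n}+o_P(\nu^2).
\]
Finally, $2+1/(n'p')=\lambda_*+o_P(\nu^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:crit}}
Passing to subsequences, we may assume that $\log d/\log n\to\chi$, and that the node and edge summands of $\tau_\pm$ converge to $\tau_v$ and $\tau_e$, with $\tau_v+\tau_e=\tau$. Put $\kappa_+=\frac16+\frac\chi2$, $\kappa_-=\frac13+\frac\chi2$ and $\beta=\max(\frac13,\frac{\kappa_-}2)$. The hypotheses become
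\begin{align*}
\text{(a)}&&\nu m&\to\tau_v,&2(1-\kappa_+)\gamma^2k^2\omega&\to\tau_e,&\text{where }(\gamma^2\omega)^{-1/2}&=n^{\kappa_++o(1)};\\
\text{(b)}&&\tfrac43\omega m&\to\tau_v,&4(1-\beta)\gamma k\omega&\to\tau_e,&\text{where }(\gamma\omega)^{-1}&=n^{\kappa_-+o(1)}.
\end{align*}
Let $\ell_n\in[a_1-\tau,a_1]$ solve $\sum_j(a_j-\ell_n)_+=\tau$. Since $\mathfrak a_j\to-\infty$, Result~\ref{res:LS}(i) implies $(a_1,\ell_n)\stackrel d\to(\mathfrak a_1,\mathfrak w_\tau)$. We show that $\max\theta=a_1+\tau+o_P(1)$ in case (a) and $\min\theta=\ell_n+o_P(1)$ in case (b). The choice $m=k=0$ then gives $\theta(A)=a_1+o_P(1)$, and the theorem follows.

Fix a small $\eta>0$. Choose $K_0$, then $L\ge2\tau+2$, then $K\ge K_0$, so that for large $n$, with probability at least $1-\eta$,
\[
a_{K_0+1}<a_1-\tau,\qquad \max_{j\le K_0}|a_j|\le L/2,\qquad a_{K+1}<-2L .
\]
We take $L$ so large that $\delta=C_0/L$ is small in terms of $\eta$, $K_0$ and $\tau$. We work on this event, intersected with the w.h.p.\ events of the lemmas. Constants $C$ and $O(\cdot)$ depend only on $\tau$ and $\epsilon$. All bounds are uniform over $\cB(m,k)$.

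Given $|\ell|\le L$, split a vector as $f=\varphi+x$, with $\varphi$ in the top space and $x$ orthogonal to it. Take $\cE,x',x''$ from (D2), and put $\cN=\nu^2|\varphi|^2+\cE$ and $w=\varphi+x''$. Since $\log n/n=\omega\nu^2$, Lemma~\ref{lem:vec}(a) gives
\begin{equation}\label{eq:flat}
|\varphi(i)|\le n^{-1/2}|g_i||\varphi|\le\sqrt{3\omega}\,\nu|\varphi|,\qquad\|w\|_\infty^2\le6\omega\cN .
\end{equation}
By \eqref{eq:real} and Cauchy--Schwarz, $(\e\cdot f)^2\le2f^\top(\lambda(L)-H)f$. Hence $\mu(\e\cdot f)^2=o(\cN)$. Likewise $\mu(\e\cdot f)^2=o(\nu^2)$ whenever $|f|=O(1)$ and $f^\top(\lambda_j-H)f=O(\nu^2)$ for some $j\le K_0$. These two bounds dispose of the term $\mu\e\e^\top$ in each of the four steps below.

\paragraph{Case (a), upper bound:}
Let $B=\{i:|g_i|^2>2(1-\kappa_++\delta)\log n\}$, so that $|B|\le n^{\kappa_+-\delta/2}$. In the graph of changed edges, let $D_i$ be the degree of $i$ and $D_i^B$ its number of neighbors in $B$. Then $\sum_iD_i^2=\sum_{\text{edges }ij}(D_i+D_j)\le k(k+1)$ and $\sum_i(D_i^B)^2\le2k|B|$. Thus
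\[
|F\varphi|\le\gamma\sqrt\omega\,\nu|\varphi|\Big(\sqrt{2(1-\kappa_++\delta)k(k+1)}+\sqrt{6k|B|}\Big)\le(\sqrt{\tau_e}+C\sqrt\delta)\,\nu|\varphi| .
\]
Expand $f^\top Ff=w^\top Fw+2x'^\top F\varphi+2x'^\top Fx''+x'^\top Fx'$. As $\gamma k\sqrt\omega=O(1)$, we have
\[
|w^\top Fw|\le12\gamma k\omega\cN=o(\cN),\qquad |Fx''|\le2\gamma k\|x''\|_\infty\le C\sqrt{\delta\cE},\qquad\|F\|\le\gamma\sqrt{2k}=o(1),
\]
the last by \eqref{eq:gamma}. With $\ell=a_1+\tau_e+\eta$ it follows that
\[
f^\top(\lambda(\ell)-H-F)f\ge\eta\nu^2|\varphi|^2+\big(\sqrt{\tau_e}\,\nu|\varphi|-\sqrt\cE\big)^2-C\sqrt\delta\,\cN\ge c\,\cN,
\]
where $c=c(\eta,\tau)>0$. Hence $\Lambda\le a_1+\tau_e+\eta$ on $\cB(m,k)$. Lemma~\ref{lem:red} gives $\max\theta\le a_1+\tau+\eta+o_P(1)$.

\paragraph{Case (a), lower bound:}
Let $r^2=2(1-\kappa_+-\delta)\log n$. By Lemma~\ref{lem:vec}(b), $n^{\kappa_++\delta-o(1)}\gg k$ nodes have $g_i(1)\in[r,r+1]$. W.h.p.\ every node has at least $\epsilon n/2$ non-neighbors. By double counting, some node $i_0$ has a set $J$ of $k$ non-neighbors among these nodes. Add the $k$ edges from $i_0$ to $J$, and put
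\[
t=\gamma\one_J^\top u_1,\qquad R=R_{a_1},\qquad f_0=u_1+tR\one_{i_0}.
\]
Then $t^2=(\tau_e+O(\delta))\nu^2$ and $u_1(i_0)=o(\nu)$. Since $\gamma\|\one_J\|_*=O(1)$, \eqref{eq:key} gives $R_{i_0i_0}=1+O(\delta)$ and $\gamma\one_J^\top R\one_{i_0}=O(\delta)$. Therefore
\[
f_0^\top(\lambda_1-H)f_0=t^2R_{i_0i_0}=t^2+O(\delta\nu^2),\qquad f_0^\top Ff_0=2f_0(i_0)\,\gamma\one_J^\top f_0=2t^2+O(\delta\nu^2).
\]
Also $|f_0-u_1|\le3t|G_L\one_{i_0}|=o(1)$. By Lemma~\ref{lem:vec}(b) a positive fraction of the nodes have $|g_i(1)|\le\delta$, and all but $o(n)$ of them have $|f_0(i)|\le2\delta/\sqrt n$. Delete a set $T$ of $m$ such nodes outside $J\cup\{i_0\}$, and take $f=f_0-(f_0)_T$. The form of $F$ is unchanged. That of $\lambda_1-H$ changes by $O(\delta\nu^2)$, because $|(f_0)_T|=O(\delta\nu)$ and $|(\lambda_1-H)f_0|\le t$. Hence $\Lambda\ge a_1+\tau_e-C\delta$ for this graph, and $\max\theta\ge a_1+\tau-C\delta-o_P(1)$.

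\paragraph{Case (b), lower bound:}
Fix $A'\in\cB(m,k)$. Enlarge $T$ to $T'$ by adding all nodes with $|g_i|^2>(\frac43+2\delta)\log n$. There are at most $n^{1/3-\delta/2}$ of these, so $\omega|T'|=O(1)$. The vectors $y_j=(u_j)_{T'}$, $j\le K_0$, satisfy
\begin{equation}\label{eq:nodes}
\sum_j|y_j|^2\le(\tau_v+C\delta)\nu^2,\qquad\|y_j\|_*\le C\nu .
\end{equation}
Write $R_{a_j}y_j=y_j+y_j'+y_j''$ as in (D1), and define
\[
f_j=(u_j-y_j'')_{T'^c}=u_j-R_{a_j}y_j+\xi_j,\qquad\xi_j=y_j'+(y_j'')_{T'} .
\]
Here $|\xi_j|\le C\delta\nu$. The vector $R_{a_j}y_j$ is orthogonal to $u_j$ and has norm $O(1)$, so $1-o(1)\le|f_j|\le C$. Since $|(\lambda_j-H)R_{a_j}y_j|\le|y_j|$,
\[
f_j^\top(\lambda_j-H)f_j=y_j^\top R_{a_j}y_j+O(\delta\nu^2)=|y_j|^2+O(\delta\nu^2).
\]
The vector $f_j$ vanishes on $T'$ and is within $C\delta\sqrt\omega\,\nu$ of $u_j$ in every other coordinate. Thus
\[
\sum_{j\le K_0}|f_j^\top Ff_j|\le\frac{2\gamma}n\sum_{ii'}|g_i||g_{i'}|+CK_0\delta\nu^2,
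\]
where $ii'$ runs over the changed edges outside $T'$. Each product $|g_i||g_{i'}|$ here is at most $(\frac43+2\delta)\log n$. Moreover $|g_i||g_{i'}|\le(|g_i|^2+|g_{i'}|^2)/2$. Lemma~\ref{lem:vec}(a), on a grid of $\alpha$ of mesh $\delta/10$ and with $c=\delta/10$, therefore shows that at most $n^{\kappa_--\delta/2}$ pairs have a product above $(2-\kappa_-+\delta)\log n$. These pairs contribute $o(\nu^2)$. As $\min(\frac43,2-\kappa_-)=2(1-\beta)$, the right side of the last display is at most $(\tau_e+CK_0\delta)\nu^2$.

Use each $f_j$ as a test vector in \eqref{eq:Lambda} and sum over $j$. With \eqref{eq:nodes} we obtain
\[
\sum_{j\le K_0}(a_j-\Lambda(A'))_+\le\tau+CK_0\delta .
\]
The function $\ell\mapsto\sum_{j\le K_0}(a_j-\ell)_+$ equals $\tau$ at $\ell_n$ and has slope at most $-1$ below $a_1$. Hence $\Lambda(A')\ge\ell_n-CK_0\delta$, and $\min\theta\ge\ell_n-\eta-o_P(1)$.

\paragraph{Case (b), upper bound:}
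If $\tau=0$ the graph $A$ itself suffices, by case (a). Otherwise put $\pi_j=(a_j-\ell_n)_+/\tau$, so that $\sum_{j\le K_0}\pi_j=1$. For fixed $\alpha\in(0,1)$, $j\le K_0$ and either sign, Lemma~\ref{lem:vec} provides $n^{1-\alpha-o(1)}$ nodes with
\begin{equation}\label{eq:type}
g_i=\pm\sqrt{2\alpha\log n}\;\one_j+O(\sqrt{\delta\log n}).
\end{equation}
Indeed, part (b) prescribes the $j$th coordinate to within one, and part (a) lets us discard the nodes with $|g_i|^2\ge2(\alpha+\delta)\log n$. We can therefore choose pairwise disjoint sets as follows. The set $T_j$ has $\lfloor\pi_jm\rfloor$ nodes of type \eqref{eq:type} with $\alpha=\frac23-\delta$. The sets $J_j^+$ and $J_j^-$ each have $s=\lceil n^{\beta+\delta/2}\rceil$ nodes of type \eqref{eq:type}, with $\alpha=1-\beta-\delta$ and the indicated sign. Delete $T=\bigcup_jT_j$.

By Hoeffding's inequality and a union bound, w.h.p.\ any two disjoint sets of size $s$ have at least $\epsilon s^2/2$ non-edges between them. Partition $J_j^+\times J_j^-$ into $s$ perfect matchings, and take the $D=\lceil2k/(\epsilon s)\rceil\le s$ matchings with the most non-edges. They contain at least $k$ non-edges. Add $\lfloor\pi_jk\rfloor$ of them to the graph. The added edges have maximal degree at most $D$, and $\gamma D\to0$ because $\gamma k=O(n^{1/3})$ and $\beta\ge\frac13$.

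For $\varphi=\sum_jc_ju_j$ in the top space, \eqref{eq:type} gives
\[
\nu^{-2}|\varphi_T|^2=\tau_v\sum_j\pi_jc_j^2+O(\sqrt\delta)|\varphi|^2,\qquad
\nu^{-2}\varphi^\top F\varphi=-\tau_e\sum_j\pi_jc_j^2+O(\sqrt\delta)|\varphi|^2 .
\]
By \eqref{eq:flat} and $\gamma k\omega=O(1)$, we have $|w^\top Fw-\varphi^\top F\varphi|\le C\sqrt\delta\,\cN$. In addition $\|F\|\le\gamma D=o(1)$ and $|Fw|^2\le2\gamma^2kD\|w\|_\infty^2=o(\cN)$. Thus $f^\top Ff=\varphi^\top F\varphi+O(\sqrt\delta)\cN$. Take $\ell=\ell_n+\eta$, so that $\ell-a_j\ge\eta-\tau\pi_j$ for all $j$. Then
\[
f^\top(\lambda(\ell)-H-F)f\ge\eta\nu^2|\varphi|^2+\cE-|\varphi_T|^2-C\sqrt\delta\,\cN .
\]
If $f_T=0$, then $|\varphi_T|^2=|x_T|^2\le(1+C\delta)\cE$ by (D2). Also $|\varphi_T|^2\le C\nu^2|\varphi|^2$. Average these two bounds with weights $1-\eta/(2C)$ and $\eta/(2C)$. For small $\delta$ the right side above is then at least $c\,\cN$, with $c=c(\eta,\tau)>0$. Hence $\Lambda\le\ell_n+\eta$ for this graph. Since $\nu m\to0$, $\min\theta\le\ell_n+\eta+o_P(1)$.

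As $\eta$ was arbitrary, the four bounds prove the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Under (iii) both $\tau_+$ and $\tau_-$ tend to zero, so Theorem~\ref{thm:crit} gives (ii). Since $\theta(A)\stackrel d\to\TW$, (ii) implies (i). Now suppose that (iii) fails.

If $m\ge m':=\lfloor cn^{1/3}/\log n\rfloor$ along a subsequence, with $c>0$, select the minimizer of $\theta$ over $\cB(m',0)$. Its statistic converges in law to $\mathfrak w_{4c/3}$. This variable is almost surely smaller than $\mathfrak a_1$, so it does not have law $\TW$.

If $k\ge k':=\lfloor cn^{2/3}\sqrt{p/\log n}\rfloor$ along a subsequence, select the maximizer over $\cB(0,k')$. Along a further subsequence its statistic converges in law to $\mathfrak a_1+\tau$ with $\tau>0$. In both cases (i) fails.\qed

\subsection{Proof of Theorem~\ref{thm:sbm}}
Let $H=\bar H_{VV}$, $T=V\setminus\widehat S$ and $W=\widehat S\setminus V$. We may assume $|T|+|W|\le r$ for a deterministic $r=o(1/\omega)$. The column of $\bar H$ from $w\notin V$ into $V$ is $Y_w=\xi_w+b_w\e$. The $\xi_w$ are independent of one another and of $H$. Their entries are independent, centered, bounded by $\gamma$, and have variance $s_w/n=O(1/n)$. Also $b_w=O(\sqrt p)$.

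The computation in Lemma~\ref{lem:red}, with Lemma~\ref{lem:basic}(b) for the block $T\cup W$, now gives $\mu=O_P(n^{-1/2}+r\sqrt d/n)$. So $\mu=o_P(1)$ and $\gamma\mu=o_P(\nu^2)$ as before. Hence $\theta(A_{\widehat S})=(1+o_P(1))\Lambda+o_P(1)$, where $\lambda(\Lambda)$ is the largest eigenvalue of $\bar H-\mu\one\one^\top/n$ restricted to $\widehat S$.

Fix $L$ large and $\eta$ small, work on $\{|a_1|\le L/2\}$, and condition on $H$. Let $G=G_\ell$, with $\ell=a_1+\eta$ in case (a) and $\ell=L$ in case (b). Constants may now depend on $L$ and $\eta$. Besides \eqref{eq:real}, we have $\|G\|\le Cn^{2/3}$, $\|G\|_F\le Cn^{2/3}(\log n)^{1/4}$ and $|G\one_i|\le Cn^{1/6}\sqrt{\log n}$. Result~\ref{res:conc}, applied to $G^{1/2}\xi_w$ and to $G\xi_w$, gives w.h.p.\ for all $w$
\[
\xi_w^\top G\xi_w=s_wn^{-1}\tr G+o(1)=s_w+o(1),\qquad|G\xi_w|\le Cn^{1/6}\sqrt{\log n}.
\]
Bernstein's inequality and \eqref{eq:gamma} then give, in this order,
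\begin{equation}\label{eq:xi}
(G\xi_w)(i)=G_{ii}\xi_w(i)+O(\omega),\qquad\xi_{w'}^\top G\xi_w=O(\omega)\ \ (w'\ne w),\qquad\xi_w^\top G\e=O(n^{-1/6}).
\end{equation}
Let $Y$ have columns $Y_w$, $w\in W$. Since $r\omega\to0$, uniformly in $W$ and $t\in\mathbb R^W$,
\begin{equation}\label{eq:gram}
t^\top Y^\top GYt=\sum_ws_wt_w^2+(1+o(1))(b\cdot t)^2+o(|t|^2).
\end{equation}
Write $Q(x)=x^\top(\lambda(\ell)-H)x$. For $f=(x,t)\in\mathbb R^V\times\mathbb R^W$, Lemma~\ref{lem:basic}(b) and the bound $(\e\cdot x)^2\le2Q(x)$ give
\begin{equation}\label{eq:form}
f^\top\big(\lambda(\ell)-\bar H+\mu\one\one^\top/n\big)f=(1+o(1))Q(x)-2x^\top Yt+(2+o(1))|t|^2 .
\end{equation}

\paragraph{Case $\rho\le2-c_0$:}
By \eqref{eq:gram}, $(x^\top Yt)^2\le(2-c_0/2)Q(x)|t|^2$. So \eqref{eq:form} is nonnegative, and $\Lambda\le a_1+\eta$. Conversely, $x=u_1-(u_1)_T$ satisfies $|x^\top(\lambda_1-H)x|\le6|(u_1)_T|^2\le18r\omega\nu^2=o(\nu^2)$. Taking $f=(x,0)$ in \eqref{eq:form} gives $\Lambda\ge a_1-o(1)$. Thus $\theta(A_{\widehat S})=a_1+o_P(1)$, which proves (a).

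\paragraph{Case $\rho\ge2+c_0$:}
Let $t$ be a unit top eigenvector of $\operatorname{diag}(s)+bb^\top$, and let $x=GYt$. By \eqref{eq:gram}, $Q(x)=x^\top Yt=(1+o(1))\rho$. The matrix $(\xi_w(i))_{i\in T,w\in W}$ has norm at most $\|\bar H_{TW}\|+Crn^{-1/2}=o(1)$. The first estimate in \eqref{eq:xi} and the bound on $\|G\e\|_\infty$ therefore give $|x_T|=o(\sqrt\rho)$. The vector $f=(x-x_T,t)$ is supported on $\widehat S$, and
\[
Q(x-x_T)-2(x-x_T)^\top Yt=-Q(x)+Q(x_T).
\]
So \eqref{eq:form} equals $2-\rho+o(\rho)<0$ at $f$, and $\Lambda>L$. Since $L$ can be arbitrarily large, (b) follows.\qed

\section{Discussion}
We have found how many nodes and edges can be chosen from the data before the Tracy--Widom limit of Bickel and Sarkar fails, and what replaces it at the critical scales. Because the bounds hold for all graphs in the neighborhood at once, they apply to any clustering or cleaning procedure that respects the budget. A particular procedure may tolerate more than the worst case. In a recursive algorithm, one still needs a separate bound on the number of misassigned nodes before applying Theorem~\ref{thm:sbm}.

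We have not treated the boundary case $\rho\to2$, or degrees below $n^{1/3+\epsilon}$. In the latter range the random edge of \citet{HY} would have to be followed through the selection. Moreover, once $d\ll n^{1/3}/\log n$, the deletion budget covers entire neighborhoods, and Lemma~\ref{lem:key} would need a different form.

\end{document}
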